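# Exact Error Asymptotics for $k$-Bit Distributed Gaussian Detection: When Is the Maximum Index Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends $k$ bits to a second sensor, which must decide whether their white Gaussian observations are independent or have a known correlation $\rho\in(0,1)$ at an unknown delay. We determine the smallest achievable error probability up to a factor $1+o(1)$ as $k\to\infty$. The result holds for fixed $\rho$, when both error probabilities decay exponentially in $k$ and the block is at least $2k^6$ times the number of admissible delays. The leading constant is given by a convex program. Sending the index of the largest of $2^k$ filtered samples and applying one threshold attains this constant if and only if an explicit Gamma-function inequality holds. For equal priors, the condition is $\rho\le\rho_c\approx0.902$. Above $\rho_c$, message-dependent thresholds are strictly better, by a factor that grows without bound as $\rho\to1$.

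## I. Introduction

When a sensing link carries only a few bits, the message must be designed for the decision it serves. The maximum-index-based detector (MID) of Weiss and Lancho [1] is a remarkably simple design. One sensor reports where its largest sample occurred, and the other compares its own nearby samples with a threshold. The false-alarm (FA) and misdetection (MD) probabilities of this rule are analyzed exactly in [1], and a continuous-time version is studied in [2]. Neither work gives a converse.

Known converses for related problems are much coarser than this analysis. They give error exponents at a positive rate [3], the leading term of the risk in correlation estimation [4], where the maximum index of [5] is optimal, and the leading term of the number of bits in correlation testing [6]. Bounds of this kind leave room for a scheme whose error probability is a thousand times smaller.

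We therefore ask: *Can any $k$-bit scheme beat the maximum index by even a constant factor in error probability?* For fixed, known $\rho$ and sufficiently long blocks, the answer depends on the signal-to-noise ratio (SNR). Let $\sigma=\sqrt{1-\rho^2}$ and $b=Q^{-1}(2^{-k})$, where $Q$ is the Gaussian tail function. For $\rho\le\rho_c\approx0.902$, the least equal-prior error probability over all schemes satisfies

$$
P_e^*\sim\frac{1+\sigma}{2}\,\Gamma\!\left(1+\frac1\sigma\right)^{\sigma/(1+\sigma)}Q\!\left(\frac{\rho b}{1+\sigma}\right),\qquad k\to\infty. \tag{1}
$$

The maximum index attains (1), after a filter that removes the delay. For $\rho>\rho_c$, no decoder makes the maximum-index encoder optimal. It is then better to give different messages different thresholds, and we find the optimal constant in that range too. We also solve the Neyman–Pearson problem when both errors are exponentially small.

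The closest work in method is that of Lu [7], on the noise stability of balanced partitions into $M$ cells. Lu finds the sharp constant and shows that, for large $M$, mixing several types of labels beats the argmax partition at every fixed correlation. The upper bound there uses a Poisson-type comparison proved by a short Ornstein–Uhlenbeck step. Our Lemma 1 is a counterpart of that comparison and has the same outline, but concerns the opposite tail. In [7], sets of mass $1/M$ are hit with small conditional probability. Here, much larger sets are hit with conditional probability within $M^{-\Theta(1)}$ of one. For linear scores with a common threshold, the sharp comparison is Mulgund's solution of the weak simplex conjecture [8]. Our converse must handle arbitrary decision regions and unequal thresholds.

## II. Problem Formulation

The encoder observes $\mathsf x[0],\dots,\mathsf x[N-1]$ and sends one of $M=2^k$ messages. The decoder observes $\mathsf y[-d_m],\dots,\mathsf y[N-1+d_m]$ and decides between

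$$
\mathcal H_0:\ \mathsf y[n]=\mathsf w[n],\qquad\qquad
\mathcal H_1:\ \mathsf y[n]=\rho\,\mathsf x[n-d]+\sigma\,\mathsf w[n].
$$

Here $\mathsf x,\mathsf w$ are independent white standard Gaussian processes, $\rho\in(0,1)$ is fixed and known, and $d\in\mathcal D=\{-d_m,\dots,d_m\}$ is unknown. The FA probability is $P_{\rm FA}$, and $P_{\rm MD}$ is the largest MD probability over $d\in\mathcal D$. Schemes may use private or shared randomness.

This is the model of [1], normalized so that the marginal variances agree under the two hypotheses. Since [1] leaves the noise variances unknown, our lower bounds also apply there. With equal noise levels, $\rho=\mathrm{SNR}/(1+\mathrm{SNR})$.

The MID takes $N=M$, sends $\mathsf j=\arg\max_n\mathsf x[n]$, and thresholds $\max_{\ell\in\mathcal D}\mathsf y[\mathsf j+\ell]$.

All limits are as $k\to\infty$, so $b^2\sim2k\ln2$. An *operating point* is a sequence $\tau$ with $\tau/b\to\xi\in(0,\rho)$. It determines

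$$
\zeta=\frac{\rho b-\tau}{\sigma},\qquad \alpha_0=Q(\tau),\qquad \beta_0=Q(\zeta),
$$

$$
s=\frac{\rho(\rho-\xi)}{\sigma^2},\qquad p=\frac1s,\qquad \nu=\frac1{\rho\xi}>1,\qquad q=\nu s .
$$

Thus $\alpha_0,\beta_0$ would be the error probabilities of thresholding one sample at $\tau$ if the aligned encoder sample were exactly $b$. We study the normalized risk

$$
R=P_{\rm FA}/\alpha_0+P_{\rm MD}/\beta_0 .
$$

We write $\gamma$ for standard Gaussian measure, $\phi$ for its one-dimensional density, and $\Phi=1-Q$. For a set $C$, let $\mathsf T_r1_C(z)=\mathbb P(rz+\sqrt{1-r^2}\,W\in C)$ with $W\sim\gamma$.

The hazard rate $\phi/Q$ is increasing and lies between $v$ and $v+1$ at $v\ge0$. Hence $Q(v+\delta)\le Q(v)e^{-v\delta}$ for $v,\delta\ge0$, and $Q(v+\delta)\sim Q(v)e^{-v\delta}$ when $v\to\infty$ and $\delta=O(1/v)$. Since $\zeta/b\to s\sigma/\rho$, it follows that

$$
b(f,t)\triangleq\frac{Q^{-1}(\alpha_0f)+\sigma Q^{-1}(\beta_0t)}{\rho}=b-\frac{\nu\ln f+p\ln t+o(1)}{b},
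\qquad MQ(b(f,t))\to f^\nu t^p, \tag{2}
$$

uniformly for $f,t$ in compact subsets of $(0,\infty)$.

## III. Main Results

We first describe a scheme with message-dependent thresholds. We then study the optimization problem that governs its risk, and prove that no scheme does better asymptotically.

### A. Proposed Joint Compression and Detection Scheme

Assume that

$$
N\ge2(2d_m+1)k^6. \tag{3}
$$

The delay spread may grow with $k$. For fixed $d_m$ and large $k$, (3) allows the choice $N=2^k$ of [1]. Fix *levels* $f_1,\dots,f_M>0$ and thresholds $\tau_m=Q^{-1}(\alpha_0f_m)$.

1. **Filter.** Take $k^4$ blocks of length $L=(2d_m+1)k^2$, separated by gaps of $2d_m$ samples. The encoder sums $\mathsf x$ over each block. The decoder sums $\mathsf y$ over the same block extended by $d_m$ on both sides. Normalize the sums to unit variance, obtaining $U,U'\in\mathbb R^{k^4}$. Under $\mathcal H_1$, for every $d$, the pairs $(U_i,U'_i)$ are iid with correlation
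$$\rho_1=\rho\sqrt{L/(L+2d_m)}=\rho-O(k^{-2}).$$
Put $\sigma_1=\sqrt{1-\rho_1^2}$.

2. **Encoder.** Fix unit vectors $e_1,\dots,e_M$ with pairwise inner products at most $\varrho=2k^{-3/2}$. They exist because, by Hoeffding's inequality, two random normalized sign vectors violate this bound with probability at most $e^{-2k}<M^{-2}$. Send the index $\mathsf j$ minimizing $c_m(\langle e_m,U\rangle)$, where
$$c_m(v)=f_m+\frac1{\beta_0}Q\!\left(\frac{\rho_1v-\tau_m}{\sigma_1}\right).$$

3. **Decision rule.** Declare $\mathcal H_1$ if $\langle e_{\mathsf j},U'\rangle\ge\tau_{\mathsf j}$.

When all levels are equal, the encoder sends the index of the largest filtered sample $\langle e_m,U\rangle$, and the decoder uses one threshold. We call this case the *filtered MID*.

### B. The Limit Problem and Its Relation to the MID

For a probability measure $\mu$ on $[0,\infty)$, representing the distribution of levels, define

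$$
\Lambda_\mu(c)=\int f^\nu(c-f)_+^p\,\mu(df),\qquad
V(\mu)=\int_0^\infty e^{-\Lambda_\mu(c)}dc,\qquad V^*=\inf_\mu V(\mu).
$$

The functional $V$ is convex, and $V^*>0$ because $\Lambda_\mu(c)\le c^{\nu+p}$. A single level $f$ gives $V(\delta_f)=f+\Gamma(1+s)f^{-q}$. Put

$$
\Psi(G)=\inf_{f>0}\,(f+Gf^{-q})=(1+1/q)(qG)^{1/(1+q)} .
$$

The best single level has value $V_1=\Psi(\Gamma(1+s))$. Define $G^*\in(0,\Gamma(1+s)]$ by $\Psi(G^*)=V^*$.

**Proposition 1 (When one threshold suffices).** *We always have $V^*\le5$. Moreover, $V^*=V_1$, or equivalently $G^*=\Gamma(1+s)$, if and only if*

$$
s<2\quad\text{and}\quad\Gamma(1+s)\Gamma(2-s)\le1+\rho\xi. \tag{4}
$$

*Proof.* Take $\mu(df)=2f^{-2}df$ on $f>2$. Since $\nu>1$, restricting to $f\le c-1$ gives $\Lambda_\mu(c)\ge2\ln\frac{c-1}2$ for $c\ge3$. Hence $V(\mu)\le3+2=5$.

Let $f_0$ be the best single level, let $\Lambda_0=\Lambda_{\delta_{f_0}}$, and set

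$$
H(f)=\int_0^\infty f^\nu(c-f)_+^p\,e^{-\Lambda_0(c)}dc .
$$

Convexity of the exponential gives $V(\mu)\ge V_1+H(f_0)-\int H\,d\mu$. Conversely, the right derivative of $V((1-\epsilon)\delta_{f_0}+\epsilon\delta_f)$ at $\epsilon=0$ is $H(f_0)-H(f)$. So $V^*=V_1$ exactly when $f_0$ maximizes $H$.

Let $E$ be a unit exponential variable and put $\ell=f_0^{-q}$. Then $f_0=q\Gamma(1+s)\ell$ and $e^{-\Lambda_0(c)}=\mathbb P(f_0+\ell E^s>c)$. Define

$$
\kappa_j(\delta)=\mathbb E[(E^s-\delta)^j;\,E^s>\delta],\qquad
\omega=\frac{\kappa_{p+1}}{(p+1)\kappa_p}.
$$

At $f=f_0+\ell\delta>0$, the value $H(f)$ is a constant multiple of $f^\nu\kappa_{p+1}(\delta)$. Since $\omega(0)=s\Gamma(1+s)$,

$$
\frac{d}{d\delta}\ln H=\frac1{\omega(0)+\delta/\nu}-\frac1{\omega(\delta)}. \tag{5}
$$

In particular, $f_0$ is a stationary point.

If $s\le1$, the integrand defining $H$ is log-concave in $(f,c)$. Marginals of log-concave functions are log-concave [9], so $f_0$ maximizes $H$. Condition (4) also holds, since $\Gamma(1+s)\Gamma(2-s)$ is log-convex and equals one at $s=0$ and $s=1$.

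Now let $s>1$. The function $\omega$ is locally absolutely continuous, and for $\delta\ne0$,

$$
\omega'(\delta)=-1+\frac{\Pi(\delta)}{1+s},\qquad \Pi=\frac{\kappa_{p+1}\kappa_{p-1}}{\kappa_p^2}.
$$

As $\delta\uparrow0$, monotone convergence gives $\Pi(\delta)\to\Pi(0)=\mathbb E[E^{1+s}]\,\mathbb E[E^{1-s}]$. This equals $(1+s)\Gamma(1+s)\Gamma(2-s)$ for $s<2$ and is infinite otherwise. If (4) fails, then $\omega'>1/\nu$ just to the left of zero. There (5) is negative, so $f_0$ does not maximize $H$.

Suppose instead that (4) holds. We claim that $\Pi(\delta)\le\Pi(0)$ for all $\delta$. Given $E^s>\delta$, the excess $E^s-\delta$ has the law of

$$
S=E^s-\delta\quad(\delta<0),\qquad\qquad S=(E+\delta^p)^s-\delta\quad(\delta>0),
$$

the second by memorylessness. In both cases $S$ increases with $E$, while $S/E^s$ decreases. Put $\tilde E=S^p/\mathbb E[S^p]$, so that $\Pi(\delta)=\mathbb E[\tilde E^{1+s}]\,\mathbb E[\tilde E^{1-s}]$.

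The variables $\tilde E$ and $E$ have equal means and cross at one value $e_0$, and $\tilde E$ always lies between $E$ and $e_0$. Thus every differentiable convex $\chi$ satisfies

$$
\chi(E)-\chi(\tilde E)\ge\chi'(\tilde E)(E-\tilde E)\ge\chi'(e_0)(E-\tilde E).
$$

Taking expectations with $\chi(t)=t^{1+s}$ and $\chi(t)=t^{1-s}$ proves the claim. Hence $\omega'\le1/\nu$ almost everywhere. By (5), $H$ is nondecreasing before $f_0$ and nonincreasing after it. ∎

### C. Exact Asymptotic Performance Analysis

*Achievability.*

**Proposition 2.** *Assume (3). For suitable levels, the scheme of Section III-A has $\limsup R\le V^*$. The filtered MID with fixed level $f$ has $\limsup R\le V(\delta_f)$. So does the MID when $d_m=0$ and its threshold is $Q^{-1}(\alpha_0f)$.*

*Proof.* First let $\mu$ have finite support in $(0,\infty)$, and assign levels from its support in proportions converging to $\mu$. Since $U$ has the same law under both hypotheses,

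$$
R=\mathbb E\min_mc_m(\langle e_m,U\rangle).
$$

Each $c_m$ is decreasing. Slepian's inequality [10] states that the probability that standard jointly Gaussian variables all lie below given thresholds does not decrease when their correlations increase. We may therefore bound $R$ by replacing $\langle e_m,U\rangle$ with $\sqrt{1-\varrho}\,G_m+\sqrt\varrho\,G_0$, where the $G_i$ are iid standard Gaussians. Averaging over $G_0$ inside the minimum gives

$$
R\le\mathbb E\min_m\left[f_m+\frac1{\beta_0}Q\!\left(\frac{\rho_2G_m-\tau_m}{\sigma_2}\right)\right], \tag{6}
$$

where $\rho_2=\rho_1\sqrt{1-\varrho}=\rho-O(k^{-3/2})$ and $\sigma_2^2=1-\rho_2^2$. For the MID with $d_m=0$, (6) is an equality with $\rho_2=\rho$.

Let $b_2(f,t)$ be $b(f,t)$ with $\rho_2,\sigma_2$ replacing $\rho,\sigma$ in its defining fraction. For fixed $f,t$, this changes it by $o(1/b)$. When $0<c-f_m<1/\beta_0$, the $m$th term in (6) is at most $c$ with probability $Q(b_2(f_m,c-f_m))$. By independence and (2), the probability that the minimum exceeds $c$ tends to $e^{-\Lambda_\mu(c)}$.

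To integrate this limit, fix an atom $f$ of $\mu$ and let $1\le t<1/\beta_0$. The hazard bound gives

$$
b_2(f,t)\le b_2(f,1)-\delta,\qquad
\delta=\frac{\sigma_2\ln t}{\rho_2(\zeta+1)}=\frac{(p+o(1))\ln t}{b}.
$$

Since $\ln t\le(1+o(1))\zeta^2/2$, we have $\delta\le b/2$ for large $k$. Therefore

$$
Q(b_2(f,t))\ge Q(b_2(f,1))\,e^{\delta b/3}\ge Q(b_2(f,1))\,t^{p/4}.
$$

So the minimum exceeds $f+t$ with probability at most $\exp(-Kt^{p/4})$, for a constant $K>0$. For $t\ge1/\beta_0$, this probability is zero. Dominated convergence yields $\limsup R\le V(\mu)$.

Finally, approximate any $\mu$ with $V(\mu)<\infty$ weakly by finitely supported measures $\mu_i$ on $(0,\infty)$. Then $\Lambda_{\mu_i}\to\Lambda_\mu$ pointwise. Eventually all $\mu_i$ give mass bounded away from zero to a fixed compact subinterval of $(0,\infty)$, so $\Lambda_{\mu_i}(c)\ge K(c-K')_+^p$ for positive constants $K,K'$. Thus $V(\mu_i)\to V(\mu)$, and a diagonal choice completes the proof. ∎

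*Converse.* The next lemma says that the chance of having no good message is asymptotically at least what it would be for independent half-spaces. It is proved in Section III-D.

**Lemma 1 (Poisson lower bound).** *Fix a compact interval $I\subset(0,\infty)$. Consider at most $M$ measurable sets $B_m$ in a Euclidean space, with $\gamma(B_m)=\alpha_0f_m$ and $f_m\in I$. Let $t_m\in I$, $\psi_m=\mathsf T_\rho1_{B_m^c}$, and $\Lambda=M^{-1}\sum_mf_m^\nu t_m^p$. For $X\sim\gamma$,*

$$
\mathbb P\big(\psi_m(X)>\beta_0t_m\ \text{for all }m\big)\ge e^{-\Lambda}-o(1),
$$

*uniformly in the dimension, the sets, and the $t_m$.*

**Proposition 3.** *For arbitrary $N$ and $d_m$, every sequence of $k$-bit schemes has $\liminf R\ge V^*$. The bound $\liminf R\ge V_1$ holds for the filtered MID, and for the MID encoder with any decoder.*

*Proof.* Consider only $d=0$, and give the encoder $\mathsf x$ on the decoder's whole window. Call the two observed vectors $X,Y$. Since $R$ is an average over any random seeds, we may assume that the scheme is deterministic.

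Let $B_m$ be the region where the decoder declares $\mathcal H_1$ after message $m$, and let $f_m=\gamma(B_m)/\alpha_0$. Then

$$
R\ge\mathbb E\big[f_{\mathsf j}+\psi_{\mathsf j}(X)/\beta_0\big]
\ge\int_0^\infty\mathbb P\big(\psi_m(X)>\beta_0(c-f_m)\ \text{for all }m\big)\,dc. \tag{7}
$$

Let $\mu_k$ be the empirical distribution of the $f_m$. Pass to a subsequence that attains $\liminf R$ and along which $\mu_k$ converges vaguely on $[0,\infty)$. Put any escaped mass at zero and call the resulting probability measure $\mu$. Then $\Lambda_{\mu_k}(c)\to\Lambda_\mu(c)$ for every $c$.

Fix $0<\epsilon<c$. For large $k$, messages with $f_m\ge c$ satisfy the inequality inside (7) automatically. For the others, enlarge $B_m$ to level $\max(f_m,\epsilon)$ and replace $c-f_m$ by $\max(c-f_m,\epsilon)$. Both changes shrink the event. Lemma 1 now applies with

$$
\Lambda\le\Lambda_{\mu_k}(c)+\epsilon^\nu c^p+c^\nu\epsilon^p .
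$$

Letting $\epsilon\downarrow0$, the integrand in (7) has lower limit at least $e^{-\Lambda_\mu(c)}$. Fatou's lemma gives $\liminf R\ge V(\mu)\ge V^*$.

If all the $f_m$ are equal, then $\mu$ is a point mass and $V(\mu)\ge V_1$. This covers the filtered MID. For the MID encoder at $d=0$, the risk is minimized by a likelihood-ratio test, whose regions $B_m$ have equal measure by permutation symmetry. ∎

*Optimal error probabilities.*

**Proposition 4 (Neyman–Pearson problem).** *Assume (3). Let the FA level be $\alpha=Q(\tau)$, where $\tau/b\to\xi\in(0,\rho)$. The least MD probability over all $k$-bit schemes satisfies*

$$
\beta^*(\alpha)\sim G^*\,Q\!\left(\frac{\rho b-\tau}{\sigma}\right).
$$

*At level $\alpha$, the filtered MID has $P_{\rm MD}\sim\Gamma(1+s)\beta_0$, so it is asymptotically optimal exactly when (4) holds. For fixed $d_m$, the MID has $P_{\rm MD}\sim(2d_m+1)^q\,\Gamma(1+s)\beta_0$.*

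*Proof.* For fixed $f>0$, the operating point $Q^{-1}(\alpha/f)$ has the same $\xi$, and its reference probabilities are $\alpha/f$ and $(f^q+o(1))\beta_0$. Proposition 3 therefore gives

$$
f+f^{-q}\liminf\beta^*/\beta_0\ge V^*\qquad\text{for all }f>0 .
$$

Minimizing over $f$ yields $\liminf\beta^*/\beta_0\ge G^*$.

Next take schemes with $R\to V^*$ at any operating point with this $\xi$. Each limit point $(f',g')$ of their normalized FA and MD probabilities has $f'+g'=V^*$. The lower bound just proved gives $f'>0$ and $g'\ge G^*f'^{-q}$. Hence $f'$ is the unique minimizer $f_*$ in the definition of $\Psi(G^*)$, and $g'=G^*f_*^{-q}$.

Use these schemes at the operating point $Q^{-1}(\alpha/f)$ with $f>f_*$. Eventually $P_{\rm FA}<\alpha$, and $P_{\rm MD}\sim G^*(f/f_*)^q\beta_0$. Letting $f\downarrow f_*$ proves the first claim.

For the filtered MID, and for the MID with $d_m=0$, the same lower-bound argument with $V_1$ gives the constant $\Gamma(1+s)$. Proposition 2 with $f=1$ gives the matching upper bound.

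For fixed $d_m$, the MID threshold $\tau'$ satisfies $\Phi(\tau')^{2d_m+1}=1-\alpha$ [1], so $Q(\tau')\sim\alpha/(2d_m+1)$. Given the location and value of the maximum, the other samples of $\mathsf x$ are independent and stochastically no larger than standard Gaussians. So the non-aligned decoder samples all stay below $\tau'$ with conditional probability at least $1-\alpha$. Thus $P_{\rm MD}$ is asymptotic to that of the delay-free MID at threshold $\tau'$, which is $(1+o(1))(2d_m+1)^q\,\Gamma(1+s)\beta_0$. ∎

**Proposition 5 (Equal priors).** *Assume (3), and evaluate $V^*,V_1$ at $\xi=\rho/(1+\sigma)$. The least value of $(P_{\rm FA}+P_{\rm MD})/2$ satisfies*

$$
P_e^*\sim\frac{V^*}{2}\,Q\!\left(\frac{\rho b}{1+\sigma}\right).
$$

*Let $\sigma_c$ be the unique solution in $(\frac13,\frac12)$ of*

$$
\Gamma(1/\sigma)\,\Gamma(3-1/\sigma)=2-\sigma,
$$

*and let $\rho_c=\sqrt{1-\sigma_c^2}$. If $\rho\le\rho_c$, then (1) holds and the filtered MID attains it. If $\rho>\rho_c$, the filtered MID, and the MID encoder with any decoder, lose at least the factor $V_1/V^*>1$ asymptotically. This factor tends to infinity as $\rho\to1$.*

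*Proof.* Choose $\tau=\zeta=\rho b/(1+\sigma)$. Then $\alpha_0=\beta_0$ and the error probability is $\alpha_0R/2$, so Propositions 2 and 3 apply. At this operating point,

$$
s=\frac1\sigma-1,\qquad \rho\xi=1-\sigma,\qquad q=\frac1\sigma,\qquad
V_1=(1+\sigma)\,\Gamma(1+1/\sigma)^{\sigma/(1+\sigma)} .
$$

Condition (4) becomes $s<2$ and $\Gamma(1+s)\Gamma(2-s)\le1+s/(1+s)$. It holds for $s\le1$. On $[1,2)$, the left side is convex, starts below the concave right side, and diverges at $2$. The two sides therefore cross exactly once. Finally, $V_1\sim1/(e\sigma)$ as $\sigma\to0$ by Stirling's formula, whereas $V^*\le5$. ∎

### D. Proof of the Poisson Lower Bound

We reveal all but a fraction of order $1/k$ of the variance of $X$. Only a bounded expected number of messages then remain competitive, and each can be compared with a half-space. Three lemmas make this precise.

The first combines the Lipschitz bound of Bakry and Ledoux [11] with Gaussian isoperimetry [12]. The latter states that if a set has measure at least $Q(v)$, its closed $t$-neighborhood has measure at least $Q(v-t)$.

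**Lemma 2.** *Let $0<r<1$ and $0<\gamma(C)<1$. If $\gamma\{\mathsf T_r1_C\le Q(a)\}\ge Q(v)$, then*

$$
\gamma(C)\le Q\big(\sqrt{1-r^2}\,a-rv\big)+Q(a)Q(v).
$$

*Proof.* The Neyman–Pearson lemma for two shifted Gaussians shows that $F=Q^{-1}(\mathsf T_r1_C)$ is $\lambda$-Lipschitz, with $\lambda=r/\sqrt{1-r^2}$. By isoperimetry, $F$ stochastically dominates $a+\lambda\min(G-v,0)$, where $G$ is standard Gaussian. Hence

$$
\gamma(C)=\mathbb E\,Q(F)\le\mathbb E\,Q(a+\lambda(G-v))+Q(a)Q(v),
$$

which is the claim. ∎

The second lemma uses the idea of approximating a low-entropy measure by a mixture of Gaussian shifts, as in Eldan [13].

**Lemma 3.** *Let $\gamma(C)=e^{-D}>0$, let $r>0$, and let $J\ge1$ be an integer with $Jr^2<1$. Put $\vartheta^2=2r^2D/(1-Jr^2)$. There are a vector $u$ with $|u|\le\vartheta$ and a function $\Delta$ with $\int|\Delta|\,d\gamma\le\vartheta/\sqrt J$ such that*

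$$
\frac{\mathsf T_r1_C(z)}{\gamma(C)}\ge e^{\langle u,z\rangle-\vartheta^2/2}-\Delta(z).
$$

*Proof.* Draw $S_1$ from $\gamma(\cdot\mid C)$, and let $(S_t)_{0\le t\le1}$ be a Brownian bridge from $0$ to $S_1$. We use two standard facts [14].

- In its own filtration, $S$ is a Brownian motion plus a drift $v_t$, the Föllmer drift. This drift is a martingale on $[0,1)$, and $\int_0^1\mathbb E|v_t|^2dt=2D$.
- The relative entropy of a Brownian motion with adapted drift, with respect to Wiener measure, is at most half the expected integral of the squared drift.

The function $\mathbb E|v_t|^2$ is nondecreasing, so it is at most $\vartheta^2/r^2$ on $[0,Jr^2]$. On one of the $J$ consecutive subintervals of length $r^2$, say $[t_0,t_0+r^2]$, it increases by at most $\vartheta^2/(Jr^2)$.

Given $S_1$, the increment $(S_{t_0+r^2}-S_{t_0})/r$ is $\mathcal N(rS_1,(1-r^2)I)$. Its density with respect to $\gamma$ is therefore $\mathsf T_r1_C/\gamma(C)$. Given the past at $t_0$, its relative entropy with respect to $\mathcal N(rv_{t_0},I)$ has expectation at most

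$$
\frac12\int_{t_0}^{t_0+r^2}\mathbb E|v_t-v_{t_0}|^2dt\le\frac{\vartheta^2}{2J}.
$$

By convexity and Pinsker's inequality, $\mathsf T_r1_C/\gamma(C)$ is within $\vartheta/\sqrt J$ in $L^1(\gamma)$ of

$$
\mathbb E\exp\big(r\langle v_{t_0},z\rangle-r^2|v_{t_0}|^2/2\big).
$$

Jensen's inequality finishes the proof, with $u=r\,\mathbb Ev_{t_0}$. ∎

The third lemma is a one-sided substitute for Šidák's inequality. Its centered truncated exponential also appears in [8], and the use of centroids in one-sided correlation inequalities goes back to Szarek and Werner [15]. We give a direct proof.

**Lemma 4.** *For every $\epsilon>0$ there is $h_0$ such that, for any finite family of unit vectors $e_i$ and thresholds $h_i\ge h_0$,*

$$
\gamma\{z:\langle e_i,z\rangle\le h_i\ \text{for all }i\}\ge\exp\Big(-(1+\epsilon)\sum_iQ(h_i)\Big).
$$

*Proof.* For $h>0$, let $a(h)$ solve $a+\phi(a)/\Phi(a)=h$. As $h\to\infty$, we have $h-a(h)=o(1/h)$, so $-\ln\Phi(a(h))\sim Q(h)$. It suffices to prove the lower bound $\prod_i\Phi(a(h_i))$ for positive thresholds.

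Let $K$ be the intersection, and let $\bar z=\int_Kz\,d\gamma$. Some $i$ has $\langle\bar z,e_i\rangle\le0$. Otherwise $K-t\bar z\subset K$ for all $t>0$, although the derivative of $\gamma(K-t\bar z)$ at zero is $|\bar z|^2>0$.

Remove this constraint to obtain $K'$. Write $h=h_i$, $a=a(h)$, and

$$
g(t)=\mathbb P(Z\in K'\mid\langle e_i,Z\rangle=t),\qquad Z\sim\gamma .
$$

The function $g$ is log-concave [9], and $\int_{-\infty}^htg\phi\le0$. Let $g_0(t)$ be the multiple of $e^{(h-a)t}$ with $\int_{-\infty}^hg_0\phi=\int_{-\infty}^hg\phi=\gamma(K)$. The definition of $a$ gives $\int_{-\infty}^htg_0\phi=0$.

We claim that $g\le g_0$ on $(h,\infty)$. Otherwise the interval $\{g>g_0\}$ meets $(h,\infty)$. By equality of the masses, it does not contain all of $(-\infty,h]$. So for some finite $t_0\le h$, we have $(t-t_0)(g-g_0)\ge0$ on $(-\infty,h]$. The integral of this function against $\phi$ is $\int_{-\infty}^htg\phi\le0$. Thus $g=g_0$ almost everywhere on $(-\infty,h]$, and log-concavity forces $g\le g_0$ beyond $h$, a contradiction.

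Consequently,

$$
\gamma(K')-\gamma(K)\le\int_h^\infty g_0\phi=\gamma(K)\,\frac{Q(a)}{\Phi(a)},
$$

that is, $\gamma(K)\ge\Phi(a)\gamma(K')$. Induction completes the proof. ∎

*Proof of Lemma 1.* Fix $A\ge64$ with $\theta\triangleq s\sqrt A\ge3$, and fix $\delta\in(0,1)$ and $h_+>h_-\triangleq\sqrt A/4$. All $o(1)$ terms below are uniform once these constants are fixed.

Put $\eta=A/b^2$ and write $X=\sqrt{1-\eta}\,X'+\sqrt\eta\,Z$, with $X',Z$ independent standard Gaussians. Define

$$
\rho'=\rho\sqrt{1-\eta},\qquad \sigma'=\sqrt{1-\rho'^2},\qquad r=\rho\sqrt\eta/\sigma',\qquad z_m=Q^{-1}(\beta_0t_m).
$$

Then $\sigma'\sqrt{1-r^2}=\sigma$ and $rz_m\to\theta$. Given $X'$, let $C_m=\{y:\rho'X'+\sigma'y\notin B_m\}$, and define $a_m$ by

$$
Q(a_m)=\gamma(C_m)=\mathsf T_{\rho'}1_{B_m^c}(X').
$$

Since $\psi_m(X)=\mathsf T_r1_{C_m}(Z)$, we must bound from below the probability that none of the events

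$$
\mathcal E_m=\{\mathsf T_r1_{C_m}(Z)\le Q(z_m)\}
$$

occurs. We sort the messages by the following function of $X'$:

$$
h_m=\frac{\sqrt{1-r^2}\,z_m-\max(a_m,z_m/2)}{r}.
$$

If $C_m$ were a half-space with $a_m\ge z_m/2$, the conditional probability of $\mathcal E_m$ would be exactly $Q(h_m)$.

*Step 1: the distribution of $h_m$.* Let $\tilde\tau_m=Q^{-1}(\alpha_0f_m)-b^{-2}$. For large $k$ and all $a\ge0$,

$$
\mathbb P(a_m\ge a)\le Q\!\left(\frac{\tilde\tau_m+\sigma'a}{\rho'}\right). \tag{8}
$$

Indeed, if (8) failed, Lemma 2 for $B_m^c$ with correlation $\rho'$ would give

$$
Q(\tilde\tau_m)-\alpha_0f_m\le Q(\tilde\tau_m/\rho).
$$

The left side is $M^{-\xi^2+o(1)}$ and the right side is $M^{-\xi^2/\rho^2+o(1)}$, which is impossible.

Put $b_m=(\tilde\tau_m+\sigma z_m)/\rho=b(f_m,t_m)+o(1/b)$. By (8), $h_m$ stochastically dominates the minimum of

$$
\bar h_m=\frac{b_m-\sqrt{1-\eta}\,G}{\sqrt\eta},\qquad G\sim\mathcal N(0,1),
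$$

and the number $(\sqrt{1-r^2}-\frac12)z_m/r$. This number is of order $b^2$, so its Gaussian tail is $o(1/M)$, even after a fixed shift. For fixed $w\ge0$,

$$
\mathbb E\,Q(\bar h_m-w)=Q(b_m-w\sqrt\eta),\qquad
\mathbb P(\bar h_m\le h_-)=Q\!\left(b_m+\frac{A/4+o(1)}b\right).
$$

Summing over $m$ and using (2) gives

$$
\sum_m\mathbb E\,Q(h_m-w)\le\Lambda e^{w\sqrt A}+o(1), \tag{9}
$$

$$
\mathbb P\big(\min_mh_m\le h_-\big)\le\Lambda e^{-A/4}+o(1). \tag{10}
$$

*Step 2: messages with $h_m>h_+$.* Condition on $X'$ and put $a=\max(a_m,z_m/2)$. Shrink $C_m$ to measure $Q(a)$, which only enlarges $\mathcal E_m$. If the conditional probability of $\mathcal E_m$ is at least $Q(v)$, Lemma 2 gives

$$
Q(a)\le Q\big(\sqrt{1-r^2}\,z_m-rv\big)+Q(z_m).
$$

We have $z_m-a\ge rh_m\ge r$ and $a\ge z_m/2$. Hence $Q(z_m)\le Q(a)e^{-rz_m/2}\le Q(a)/2$ for large $k$. Also $Q(a)/2\ge Q(a+2/z_m)$. It follows that

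$$
v\ge h_m-\frac{2}{rz_m}\ge h_m-1 .
$$

Therefore $\mathbb P(\mathcal E_m\mid X')\le Q(h_m-1)\le\epsilon_+Q(h_m-2)$, where

$$
\epsilon_+=\sup_{h>h_+}\frac{Q(h-1)}{Q(h-2)}\longrightarrow0\qquad(h_+\to\infty).
$$

By (9), the probability that any of these events occurs is at most $\epsilon_+\Lambda e^{2\sqrt A}+o(1)$.

*Step 3: messages with $h_-<h_m\le h_+$.* For large $k$, these messages have $a_m=\sqrt{1-r^2}\,z_m-rh_m=z_m-O(1/b)$. Thus

$$
2r^2\ln\frac1{Q(a_m)}\to\theta^2,\qquad
\frac{Q(z_m)}{Q(a_m)}=e^{-\theta^2/2-\theta h_m+o(1)}. \tag{11}
$$

Condition on $X'$ and apply Lemma 3 with $J=\lfloor1/r\rfloor$. We obtain $|u_m|\le\vartheta_m=\theta+o(1)$ and $\int|\Delta_m|\,d\gamma=o(1)$ such that

$$
\frac{\mathsf T_r1_{C_m}(Z)}{Q(a_m)}\ge e^{\langle u_m,Z\rangle-\vartheta_m^2/2}-\Delta_m(Z).
$$

Suppose that $\mathcal E_m$ occurs and $\langle u_m,Z\rangle\ge-\vartheta_m(h_m-\delta)$. Then (11) forces $\Delta_m(Z)$ to exceed a positive constant depending only on $\theta,h_+,\delta$. By Markov's inequality, this has conditional probability $o(1)$.

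Since $h_m-\delta>0$, it follows that, outside an event of conditional probability $o(1)$,

$$
\mathcal E_m\subset\{\langle\hat u_m,Z\rangle>h_m-\delta\},
$$

where $\hat u_m=-u_m/|u_m|$, or any unit vector if $u_m=0$. By (9) with $w=0$, the expected number of messages in this step is at most $(\Lambda+o(1))/Q(h_+)$. So the exceptional events have total probability $o(1)$.

All thresholds $h_m-\delta$ exceed $\sqrt A/4-1$. Given $\epsilon>0$, Lemma 4 therefore applies conditionally on $X'$ once $A$ is large enough. Together with Jensen's inequality and (9), it shows that no event in this step occurs with probability at least

$$
\mathbb E\exp\Big(-(1+\epsilon)\sum_mQ(h_m-\delta)\Big)-o(1)
\ge\exp\big(-(1+\epsilon)\Lambda e^{\delta\sqrt A}\big)-o(1).
$$

Combining this with (10) and Step 2,

$$
\mathbb P(\text{no }\mathcal E_m\text{ occurs})\ge
\exp\big(-(1+\epsilon)\Lambda e^{\delta\sqrt A}\big)-\Lambda e^{-A/4}-\epsilon_+\Lambda e^{2\sqrt A}-o(1).
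$$

The quantity $\Lambda$ is bounded in terms of $I$. Choose $\epsilon$ small, then $A$ large, and finally $\delta$ small and $h_+$ large. ∎

## IV. Numerical Illustration

Solving the equation in Proposition 5 gives $\sigma_c\approx0.4312$ and $\rho_c\approx0.902$. With equal noise levels, the critical SNR is about $9.65$ dB. The table evaluates the two sides of (4) for equal priors, together with the constant $V_1/2$ of the filtered MID. These are evaluations of the limiting formulas, not simulations.

| $\sigma$ | SNR (dB) | $\Gamma(1+s)\Gamma(2-s)$ | $1+\rho\xi$ | $V_1/2$ | One threshold optimal? |
|---|---|---|---|---|---|
| 0.8 | 1.8 | 0.833 | 1.2 | 0.951 | yes |
| 0.6 | 6.0 | 0.806 | 1.4 | 0.932 | yes |
| 0.5 | 8.1 | 1.000 | 1.5 | 0.945 | yes |
| 0.4 | 10.4 | 2.356 | 1.6 | 0.987 | no |

The transition has a simple interpretation. Given the encoder's maximum, the MD probability is approximately $\beta_0E^s$, with $E$ exponential. At high SNR, $s$ is large and misses come mostly from blocks with an unusually low maximum. It then pays to reserve some messages for those blocks and decode them with lower thresholds.

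## V. Concluding Remarks

For a known correlation and blocks satisfying (3), we found the optimal error probabilities of one-way $k$-bit detection up to a factor $1+o(1)$, throughout the regime where both decay exponentially. The unknown delay costs nothing at this precision. The maximum index of filtered samples is asymptotically optimal exactly under (4), and message-dependent thresholds attain the optimum otherwise. The results give no convergence rate and do not cover the endpoints $\xi=0$ and $\xi=\rho$. It would also be of interest to find the optimal distribution of levels explicitly when (4) fails.
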